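# THE LEAST NUMBER OF GIVENS ROTATIONS FOR SUCCESSIVE CORRECTIONS OF GENERIC COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many Givens rotations are needed to carry one QR factorization through the successive column correction (SCC) method and through its column-secant modification (CSSCC), due to Li and Liu. The rotations may act in any coordinate planes, and the columns may be reordered at will. The lower bounds hold in exact arithmetic for almost all column vectors. For the SCC method in dimension $n$, the optimal long-run average is exactly $n(n-1)/(n+2)$ rotations per iteration, and it is attained with period $n+2$. For the CSSCC method, with the secant correction made at every step, it is exactly $n-1$, about half of the published count. For an arbitrary order of single-column corrections, we give an exact formula for the optimum in terms of Davenport–Schinzel sequences. On runs of at least $n$ updates, the largest average saving per update over the classical move-to-end rule is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function.

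**Key Words.** nonlinear equations, column correction, QR update, Givens rotation, lower bound, Davenport–Schinzel sequence.

**AMS(MOS) subject classification.** 65H10, 65F25, 68Q17

## 1. Introduction.

Let $F:R^n\to R^n$ with $n\ge2$. Many methods for the system $F(x)=0$ have the form

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad k=0,1,\ldots, \tag{1.1}$$

where the approximate Jacobian $B_k$ differs from $B_{k-1}$ by a matrix of low rank. In Broyden's method the difference is a dense matrix of rank one. In the SCC method one column is overwritten by a finite difference, and the columns take turns cyclically. The CSSCC method of Li and Liu [9] also replaces the oldest column, for one iteration only, so that the secant equation holds.

Gill, Golub, Murray and Saunders [5] showed how to follow such changes in a QR factorization with $O(n)$ Givens rotations; see also [4] and [7]. Li and Liu [9, Section 3] correct column $i<n$ with $2(n-i)-1$ rotations and column $n$ with none. They therefore use $(n-1)^2$ rotations in $n$ iterations of the SCC method, and twice as many for the CSSCC method. Another classical rule, used by Bartels and Golub [1] for LU factors, closes the gap left by the old column and puts the new column last. We call it the *move-to-end rule*. For cyclic corrections it uses $n-1$ rotations per iteration in the long run.

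In this paper, we ask how far these counts can be lowered. At each step we require a factorization

$$B_kP_k=Q_kR_k, \tag{1.2}$$

with $P_k$ a permutation matrix, $Q_k$ orthogonal and $R_k$ upper triangular. We count the rotations which turn $Q_{k-1}$ into $Q_k$. The permutations and the rotations may depend on all the data, including future columns. For almost all column vectors, we prove the following.

(1). For the SCC method the optimal long-run average is $n(n-1)/(n+2)$. Thus the count in [9] has the best possible leading term, but it is not optimal for any $n\ge3$.

(2). For the CSSCC method, with the secant correction always made, the optimal long-run average is $n-1$.

(3). For every order of single-column corrections, the optimum is the move-to-end count minus the number of letters that can be inserted into a certain Davenport–Schinzel sequence. On runs of at least $n$ updates, the saving per update is $O(\alpha(n))$, and this order is attained.

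We know of no earlier exact results for sequences of QR updates with free column ordering. O'Leary and Bullock [11] study which rotation planes suffice for one full factorization. Our bound for a single update combines a standard parameter count with the Bruhat decomposition. Grigor'ev [6] used that decomposition to compute the complexity of a restricted class of products of elementary matrices. Counting exchanges pair by pair is familiar from list updating [12], and Lemma 2.4 adapts the deletion property of reduced words [2]. The period $n+2$ was suggested by the glide symmetry of frieze patterns [3]. The link between envelopes of curves and Davenport–Schinzel sequences is classical; see [8] and, for a setting close to ours, [10].

Section 2 reduces the problem to exchanges in a list. Section 3 treats the SCC method, and Section 4 treats the CSSCC method and rank-one updates. Section 5 deals with arbitrary correction orders. Section 6 compares operation counts, and Section 7 contains concluding remarks.

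For a nonsingular matrix $A$, $Q(A)$ denotes its orthogonal factor when $R$ has positive diagonal. For an orthogonal matrix $Z$, $r(Z)$ is the least $r$ such that $Z$ is a product of $r$ Givens rotations and a signed permutation matrix. Multiplying $Z$ on either side by a signed permutation does not change $r(Z)$. Hence the choice of signs in (1.2) is immaterial.

## 2. Rotations and exchanges.

Give each column that occurs in a run its own *label* $u$, and let $a_u\in R^n$ be its value. A *pattern* of length $T\ge1$ consists of sets $C_0,\ldots,C_T$ of $n$ labels each, together with an ordering $\pi_0$ of $C_0$. Here $C_k$ holds the columns of the $k$th matrix, and a label that leaves never returns. The data $a=(a_u)$ are in *general position* if any $n$ of the vectors are independent.

If $\pi$ is a list of at least $n$ distinct labels, let $A(\pi)$ be the matrix formed by its first $n$ vectors, and let $Q(\pi)=Q(A(\pi))$. For data in general position, the least number of rotations for (1.2) is

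$$\rho(a)=\min_{\pi_1,\ldots,\pi_T}\ \sum_{k=1}^T r\big(Q(\pi_{k-1})^TQ(\pi_k)\big), \tag{2.1}$$

where $\pi_k$ ranges over the orderings of $C_k$.

An *exchange at position $i$* swaps entries $i$ and $i+1$ of a list. It is *paid* if $i\le n-1$ and *free* if $i\ge n$. Suppose that $Q^T$ times the matrix of all vectors in the list is upper trapezoidal. A free exchange preserves this form. After a paid exchange, one rotation in the plane $(i,i+1)$ restores it. This holds for all data, whether or not they are in general position. We now show that other uses of rotations gain nothing for almost all data.

**LEMMA 2.1.** *Let $A$ and $\bar A$ be nonsingular, and let $U_i$ and $V_i$ be the spans of their first $i$ columns. Let $h_j$ be the least dimension of a space $V_{j-1}+U_i$, $0\le i\le n$, that contains $V_j$, and put*

$$\ell=\sum_{j=1}^n(h_j-j).$$

*Then the derivative of $\varphi(G)=Q(GA)^TQ(G\bar A)$ has rank at least $\ell$ at every nonsingular $G$.*

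*Proof.* Multiplying $A$ and $\bar A$ by the same nonsingular matrix does not change $\ell$, so it suffices to consider $G=I$. The Bruhat decomposition [13] states that every nonsingular matrix is a product $R_1\Pi R_2$, with $R_1,R_2$ upper triangular and $\Pi$ a permutation matrix. Apply it to $A^{-1}\bar A$, and let $v_1,\ldots,v_n$ be the columns of $AR_1$. Then, for some permutation $w$,

$$U_i=\mathrm{span}(v_1,\ldots,v_i),\qquad V_j=\mathrm{span}(v_{w(1)},\ldots,v_{w(j)}).$$

The space $V_{j-1}+U_i$ contains $V_j$ exactly when $i\ge w(j)$. Thus $h_j-j$ is the number of indices $m>j$ with $w(m)<w(j)$. Consequently the matrices $X$ satisfying

$$Xv_{w(j)}\in\mathrm{span}\{v_{w(m)}:\ m>j,\ w(m)<w(j)\},\qquad j=1,\ldots,n, \tag{2.2}$$

form a space of dimension $\ell$.

Such an $X$ maps $U_i$ into $U_{i-1}$. Hence $(I+tX)A$ is $A$ times a unit upper triangular matrix, and its orthogonal factor does not depend on $t$. Write $(I+tX)\bar A=Q(t)R(t)$. If the derivative of $\varphi$ in the direction $X$ vanishes, then $Q'(0)=0$, and therefore

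$$X\bar A=\bar A\,R(0)^{-1}R'(0).$$

This gives $XV_j\subset V_j$ for all $j$. By (2.2), $X=0$. ∎

We use the following consequence of a rank bound. If a smooth map $\psi$ from an open subset of a Euclidean space to the orthogonal matrices has rank at least $\ell\ge1$ everywhere, then

$$r(\psi)\ge\ell\quad\text{almost everywhere}. \tag{2.3}$$

Indeed, near each point some $\ell$ entries of $\psi$ form a submersion into $R^\ell$. The matrices with $r<\ell$ form a finite union of smooth images of $R^{\ell-1}$, so their corresponding entries lie in a null subset of $R^\ell$. The preimage of a null set under a submersion is null.

**LEMMA 2.2.** *Let $\pi$ and $\sigma$ be lists of the same $m\ge n$ labels. Let $D(\pi,\sigma)$ be the least number of paid exchanges in a sequence of exchanges from $\pi$ to $\sigma$. Then*

$$r\big(Q(\pi)^TQ(\sigma)\big)=D(\pi,\sigma) \tag{2.4}$$

*for almost all data. For any fixed data $a$ in general position, (2.4) also holds for the data $(Ga_u)$, for almost every $G$.*

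*Proof.* We have already seen that $r\le D$. For the converse, start from $\pi$ and move the $j$th label $\sigma_j$ of $\sigma$ forward to position $j$, for $j=1,\ldots,n-1$. Finish with free exchanges. Before the $j$th move, the list consists of $\sigma_1,\ldots,\sigma_{j-1}$, followed by the other labels in the order of $\pi$. If $\sigma_j$ is then in position $p_j$, the move makes $\min\{p_j,n\}-j$ paid exchanges.

Apply Lemma 2.1 to $A(\pi)$ and $A(\sigma)$. The spaces $V_{j-1}+U_i$ are spanned by initial segments of the current list, and all lengths from $j-1$ to $n$ occur. In general position, the span of a segment shorter than $n$ contains $a_{\sigma_j}$ only if the segment contains $\sigma_j$. Hence $h_j=\min\{p_j,n\}$ for $j<n$. Since $h_n=n$, we obtain $D(\pi,\sigma)\le\ell$.

By Lemma 2.1, $Q(\pi)^TQ(\sigma)$ has a derivative of rank at least $\ell$ as a function of $G$. By the chain rule, the same holds as a function of the data. Both assertions now follow from (2.3). ∎

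A *schedule* for a pattern starts from $\pi_0$. In step $k$ it appends the labels of $C_k\setminus C_{k-1}$, makes some exchanges, and deletes the labels of $C_{k-1}\setminus C_k$ one at a time from the end of the list. When several labels enter or leave together, we may prescribe their order, since they can be rearranged by free exchanges. Let OPT be the least number of paid exchanges in a schedule. Only finitely many pairs of lists occur in (2.1), so Lemma 2.2 gives the following result.

**THEOREM 2.3.** *For every pattern, $\rho(a)=\mathrm{OPT}$ for almost all $a$. For any fixed $a$ in general position, $\rho(Ga)=\mathrm{OPT}$ for almost every $G$.*

The second assertion applies directly to (1.1). In the SCC and CSSCC methods without a line search, replacing $F$ and $B_0$ by $GF$ and $GB_0$ leaves the iterates unchanged and multiplies every column by $G$. Thus, if the columns of a run are in general position, our lower bounds hold for almost every such equivalent form of the equations.

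We order the labels by *age*. Those of $C_0$ are the oldest, in the order $\pi_0$, and the others follow in order of entry. A pair $u,v$, with $u$ older, is *interlaced* if $u$ is deleted while $v$ is in the list. A schedule is *reduced* if it exchanges each interlaced pair exactly once and exchanges no other pair.

**LEMMA 2.4.** *Every pattern has a reduced optimal schedule.*

*Proof.* Among the optimal schedules, take one with the fewest exchanges in total. Record it by the positions at which its exchanges are made.

Suppose that $u$ and $v$ are exchanged twice, and omit these two exchanges. Between the two moments, the only effect is that $u$ and $v$ occupy each other's places. Neither is deleted during that time, so the schedule remains valid, and its cost does not increase. This contradicts our choice. In the same way, an exchange of two labels of $C_T$ could be omitted, because neither is ever deleted.

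Now let $u$ be older than $v$, and suppose they are in the list together. At first $u$ precedes $v$. If $u$ is deleted first, they have been exchanged an odd number of times, and hence once. If $v$ is deleted first, they have been exchanged an even number of times, and hence never. ∎

Call a pattern *simple* if, in each step $k$, exactly one label $\nu_k$ enters and one label $o_k$ leaves. The move-to-end rule appends $\nu_k$, moves $o_k$ to the end and deletes it. Let $W$ be its total number of paid exchanges. A *visit* of a schedule is a pair $(k,u)$ such that $u\in C_{k-1}\cap C_k$ is last in the list at some moment of step $k$, between the entry of $\nu_k$ and the deletion of $o_k$.

**LEMMA 2.5.** *For a simple pattern, the number of interlaced pairs is $W+T$. A reduced schedule with $K$ visits makes $W-K$ paid exchanges.*

*Proof.* During a step the list has $n+1$ entries, so an exchange is free exactly when it changes the last label. In a reduced schedule, every exchange puts the older label behind the younger one. The successive last labels in step $k$ are therefore distinct. They begin with $\nu_k$ and end with $o_k$. Hence there are $T+K$ free exchanges in all. The total number of exchanges is the number of interlaced pairs.

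The move-to-end rule leaves the list in order of age after every step. It is reduced and has no visits, so this total is $W+T$. ∎

## 3. The optimal QR update for the SCC method.

Label each column by the iteration at which it is overwritten. For the natural order, the reversed order, or any other fixed cyclic order of corrections, the pattern is

$$C_k=\{k+1,\ldots,k+n\},\qquad o_k=k,\qquad \nu_k=k+n. \tag{3.1}$$

The corrections have period $n$, but the following update has period $n+2$.

**ALGORITHM 3.1.** *Given a factorization (1.2) of $B_0$, set $l=0$. At each step $k\ge1$, do the following:*

1. *If $l=0$, replace the leaving column, order the columns by decreasing label, and restore triangular form with $n(n-1)/2$ rotations.*
2. *If $l=1$ or $l=n+1$, overwrite the last column with the new column.*
3. *If $2\le l\le n$, remove the column in position $n-l+1$ and insert the new column just before the last column. Restore triangular form with $l-1$ rotations.*
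4. *Set $l=l+1\pmod{n+2}$.*

To check the algorithm, shift the labels so that the list is $(n,n-1,\ldots,1)$ after a step with $l=0$. By induction, the list after the step with counter $l$, $1\le l\le n$, is

$$(n,n-1,\ldots,l+1;\ \ n+2,n+3,\ldots,n+l;\ \ n+1),$$

where either of the first two groups may be empty. Thus the leaving column is always where the algorithm expects it. In item 3, the modified triangular factor is upper Hessenberg, with subdiagonal entries only in columns $n-l+1,\ldots,n-1$. The number of rotations in $n+2$ steps is therefore at most

$$\frac{n(n-1)}2+\sum_{l=2}^n(l-1)=n(n-1). \tag{3.2}$$

We now show that this average cannot be lowered.

**LEMMA 3.1.** *For the pattern (3.1) with $\pi_0=(1,\ldots,n)$, the number $K$ of visits of a reduced schedule satisfies*

$$(n+2)K\le2(n-1)(T+n-1).$$

*Proof.* A visit $(k,u)$ satisfies $1\le k\le T$ and $k<u<k+n$. No two visits $(j,u)$ and $(k,v)$ satisfy

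$$j<k\le u<v\le j+n. \tag{3.3}$$

Otherwise $u$ and $v$ would both be present in steps $j$ and $k$. The label $u$ starts ahead of $v$, is behind it at some moment of step $j$, and is ahead of it again in step $k$. This requires two exchanges.

Put $N=n+2$. With each visit $(k,u)$ we associate two arcs on the integers,

$$[k,\ u+1]\quad\text{(first kind)},\qquad [u+1,\ k+N]\quad\text{(second kind)}.$$

Their lengths lie between $2$ and $N-2$ and add up to $N$. A *window* is a set of $N$ consecutive integers. If we regard a window as the vertex set of a convex $N$-gon, the arcs contained in it are diagonals.

Two arcs of the first kind that cross inside a window satisfy

$$j<k<u+1<v+1\le j+N-1.$$

Two arcs of the second kind that cross inside a window satisfy

$$u+1<v+1<j+N<k+N\le u+N.$$

Each of these chains implies (3.3), so neither occurs. A convex $N$-gon has at most $N-3=n-1$ pairwise noncrossing diagonals. Hence a window contains at most $n-1$ arcs of each kind.

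A window containing an arc of the first kind has its left end between $2-n$ and $T$. For the second kind, its left end lies between $2$ and $T+n$. In each case there are $T+n-1$ possible windows. Thus the number of incidences between arcs and windows is at most $2(n-1)(T+n-1)$.

An arc of length $d$ lies in exactly $N-d$ windows. The two arcs of a visit therefore give exactly $N$ incidences, and the lemma follows. ∎

**THEOREM 3.2.** *For the SCC pattern (3.1) with any initial order,*

$$\left|\,\mathrm{OPT}-\frac{n(n-1)}{n+2}\,T\,\right|\le n^2 .$$

*Proof.* By (3.2) and Theorem 2.3, $\mathrm{OPT}\le n(n-1)\lceil T/(n+2)\rceil$, which gives the upper bound. If $\pi_0=(1,\ldots,n)$, then $W=(n-1)T$. By Lemmas 2.4, 2.5 and 3.1,

$$\mathrm{OPT}\ge(n-1)T-\frac{2(n-1)(T+n-1)}{n+2}\ge\frac{n(n-1)}{n+2}\,T-2(n-1).$$

Any two initial orders differ by at most $n(n-1)/2$ exchanges. The lower bound now follows from

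$$2(n-1)+n(n-1)/2\le n^2. \tag{3.4}$$

∎

Algorithm 3.1 spends half of its rotations in one step. This can be avoided, because every triangulation of an $(n+2)$-gon gives a schedule with the optimal average.

**THEOREM 3.3.** *Let $\Delta$ be a triangulation of the convex polygon whose vertices, in cyclic order, are the integers modulo $N=n+2$. Start from $\pi_0=(1,\ldots,n)$. In step $k$, append $k+n$. Move to the end, in decreasing order, the labels $u$ with $k<u<k+n$ for which $\{k,u+1\}$ is a diagonal of $\Delta$. Then move $k$ to the end and delete it.*

*This schedule uses at most $Tn(n-1)/(n+2)+n^2$ rotations in its first $T$ steps. For a zigzag triangulation, no step uses more than $3(n-1)$ rotations.*

*Proof.* Suppose that a pair $u<v$ is exchanged twice. The first exchange occurs when $u$ is moved, say in step $j$, and the second when $v$ is moved, say in step $k$. The moves within a step are in decreasing order, so $j<k$. Both labels are present in both steps, so (3.3) holds. Then $\{j,u+1\}$ and $\{k,v+1\}$ are crossing diagonals of $\Delta$, which is impossible.

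Only $n(n-1)/2+nT$ pairs are ever in the list together, so this number bounds the number of exchanges. Every move ends with a free exchange. In $N$ consecutive steps, each of the $n-1$ diagonals causes two moves, one at each endpoint. Hence at least $T+2(n-1)\lfloor T/N\rfloor$ exchanges are free. Subtracting and using (3.4) gives the first assertion.

The diagonals of a zigzag triangulation form a path. Each step then has at most three moves, and each move costs at most $n-1$ rotations. ∎

## 4. The CSSCC method and rank-one updates.

The CSSCC method solves with a matrix $\bar B_k$, obtained from $B_k$ by replacing the column with label $k+1$ by a secant column. We give this column the label $z_k$. If the correction is made at every step, the pattern is

$$C_k=\{k+2,\ldots,k+n,\ z_k\}, \tag{4.1}$$

where $z_0$ stands for the initial label $1$. Two columns change in each step, and [9] performs one update for each. The next theorem shows that about half of this work suffices.

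**THEOREM 4.1.** *For the CSSCC pattern (4.1) with $\pi_0=(2,\ldots,n,z_0)$, we have $\mathrm{OPT}=(n-1)T$. For any other initial order, OPT differs from this value by at most $n(n-1)/2$.*

*Proof.* For the upper bound, take $\pi_k=(k+2,\ldots,k+n,z_k)$. In step $k$, bring $k+n$ to position $n$ by free exchanges. Move $k+1$ from position $1$ to position $n$ by $n-1$ paid exchanges. The remaining exchanges are free.

For the lower bound, prescribe that $k+n$ enters before $z_k$, and that $z_{k-1}$ leaves before $k+1$. Take a reduced optimal schedule, and let $\pi_k$ be its list after step $k$. The label $z_k$ is the youngest in $C_k$, and no other label of $C_k$ leaves before it. It is therefore interlaced with no label of $C_k$, and it is last in $\pi_k$.

Replace the last entry of $\pi_{k-1}$ by $k+n$, and the last entry of $\pi_k$ by $k+1$. This gives two orderings $\sigma_k,\sigma_k'$ of $\{k+1,\ldots,k+n\}$. The replacements change the orthogonal factors at most in the sign of their last columns. By Lemma 2.2, step $k$ therefore makes at least $D(\sigma_k,\sigma_k')$ paid exchanges.

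These new lists have only $n$ entries, so every exchange in them is paid. Also, $\sigma_{k+1}$ is obtained from $\sigma_k'$ by deleting the last label and appending a new one. Each label $u=2,\ldots,T+1$ starts ahead of each of $u+1,\ldots,u+n-1$, and is behind all of them in $\sigma_{u-1}'$. Hence $\sum_kD(\sigma_k,\sigma_k')\ge(n-1)T$. A change of initial order is handled as in Theorem 3.2. ∎

The optimal average can also be reached with the update routine of [9]. Keep the secant column in position $n$, and let label $k+n$ overwrite label $k+1$ in place. The overwritten position then cycles through the first $n-1$ positions, and $n-1$ steps cost

$$\sum_{i=1}^{n-1}\big(2(n-i)-1\big)=(n-1)^2$$

rotations. If the safeguard of [9] rejects a secant correction, the same procedure applies with $a_{z_k}=a_{k+1}$.

Lemma 2.1 also gives the exact cost of a dense rank-one change, as in Broyden's method.

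**THEOREM 4.2.** *Let $\bar B=B+uv^T$. For almost every $(B,u,v)$, the minimum of $r(Q(BP)^TQ(\bar B\bar P))$ over all permutation matrices $P,\bar P$ is $2n-3$.*

*Proof.* The update of [5] uses the planes $(n-1,n),\ldots,(1,2)$ and then $(1,2),\ldots,(n-1,n)$. Merging the two middle rotations leaves $2n-3$.

Consider the triples for which $B$ and $\bar B$ are nonsingular and neither $B^{-1}\bar B$ nor its inverse has a zero entry. By the Sherman–Morrison formula, they form an open set of full measure. This set is invariant under $(B,u,v)\mapsto(GB,Gu,v)$.

Apply Lemma 2.1 to $BP$ and $\bar B\bar P$. Since $V_1\not\subset U_{n-1}$, we have $h_1=n$. If $h_j=j$, then $V_j=V_{j-1}+U_i$ for some $i\ge1$, so $U_1\subset V_j$. This is impossible for $j<n$. Hence $\ell\ge(n-1)+(n-2)$, and (2.3) completes the proof. ∎

## 5. Arbitrary correction orders.

For the cyclic order, the optimal long-run saving over the move-to-end rule is $2(n-1)/(n+2)<2$ rotations per step. We now determine the saving for every simple pattern.

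A *DS sequence* (a Davenport–Schinzel sequence of order three) is a word with no two equal neighbors and no subsequence $uvuvu$ with $u\ne v$. Let $\lambda(m)$ be the greatest length of a DS sequence on $m$ letters. Hart and Sharir [8] proved that

$$\lambda(m)=\Theta(m\,\alpha(m)). \tag{5.1}$$

A *completion* of a simple pattern is a DS sequence of the form

$$\pi_0\ (\nu_1\,\xi_1\,o_1)\ (\nu_2\,\xi_2\,o_2)\cdots(\nu_T\,\xi_T\,o_T)\ \omega. \tag{5.2}$$

Here $\xi_k$ is a possibly empty word over $C_{k-1}\cup C_k$, and $\omega$ lists $C_T$ from youngest to oldest. We call the parenthesized words *blocks*, and the letters of the words $\xi_k$ *inserted letters*.

**THEOREM 5.1.** *For every simple pattern, $\mathrm{OPT}=W-K^*$, where $K^*$ is the largest number of inserted letters in a completion.*

*Proof.* Take a reduced optimal schedule, and let block $k$ list the successive last labels in step $k$. This gives a word (5.2) with no equal neighbors, whose inserted letters correspond to the visits.

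Restrict this word to two labels $u,v$, with $u$ older. Before $v$ enters, only $u$ occurs. While both are present, only $v$ occurs before their exchange, if there is one, and only $u$ occurs after it. Once one of them has been deleted, only the other occurs. The final list is in order of age, so $\omega$ can be regarded as deleting its labels from the end. Thus the restricted word has at most four runs of equal letters. The word is therefore a completion, and Lemma 2.5 gives $\mathrm{OPT}\ge W-K^*$.

Conversely, take a completion with $K^*$ inserted letters. In step $k$, append $\nu_k$, move each further letter of block $k$ to the end of the list, and delete $o_k$. The list is always ordered by the most recent occurrences of its labels in the word. Neighboring letters differ, so each of the $T+K^*$ moves contains exactly one free exchange.

A pair $u,v$, with $u$ older, can be exchanged only at the start of the third or fourth run of its restricted word. There is no exchange at the start of the last run. At that point either the other label has been deleted, or we have reached $\omega$. Hence the pair is exchanged at most once, and only if its runs are $u,v,u,v$. Two labels of $C_T$ cannot have these runs, because of the order of $\omega$. Thus $u$ is deleted while $v$ is present, and the pair is interlaced.

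By Lemma 2.5 there are at most $W+T$ exchanges, so at most $W-K^*$ are paid. ∎

**THEOREM 5.2.** *Every simple pattern satisfies*

$$0\le W-\mathrm{OPT}\le\lceil T/n\rceil\,\lambda(2n). \tag{5.3}$$

*If $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $T$ is a multiple of $3m+1$, then some simple pattern of length $T$ satisfies*

$$W-\mathrm{OPT}\ge\frac{\lambda(m)-m}{3m+1}\,T. \tag{5.4}$$

*Consequently, the supremum of $(W-\mathrm{OPT})/T$ over simple patterns with $T\ge n$ is $\Theta(\alpha(n))$ as $n\to\infty$.*

*Proof.* Any $n$ consecutive blocks of a completion form a DS sequence on at most $2n$ letters. Together with Theorem 5.1, this gives (5.3).

For (5.4), take a DS sequence $S$ of length $\lambda(m)$ on $m$ letters, none of them in $C_0$. Modify it as follows.

- Before the first occurrence of each letter $x$, insert the four letters $d_x\,x\,d_x'\,e_x$.
- After the last occurrence of $x$, insert $e_x'$.
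- Put $e_0$ at the beginning and $d_0$ at the end.

The $d$'s are distinct labels of $C_0$, which is possible because $2m+1\le n$. The $e$'s are distinct new labels that never leave.

Regard the $e$'s and the added copy of each $x$ as entries. Regard the $d$'s and the last occurrence of each $x$ as deletions. Entries and deletions alternate, and every deletion except $d_0$ is followed at once by an entry. The word therefore splits into the $3m+1$ blocks of a simple pattern. Its inserted letters are the $\lambda(m)-m$ original letters of $S$ that are not last occurrences.

Add $\pi_0$ and $\omega$. The resulting word has no equal neighbors. Suppose that it contains a subsequence $uvuvu$. Labels outside $S$ occur only twice, so $u$ is a letter of $S$. Both copies of $v$ then lie in the blocks, where labels outside $S$ occur at most once. Hence $v$ is also a letter of $S$. But on the letters of $S$ we have only doubled first occurrences, which creates no new alternation. Thus the word is a completion, and (5.4) holds for $T=3m+1$.

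Both the move-to-end rule and a reduced optimal schedule finish with the list in order of age. The construction can therefore be repeated, and the savings add. The last assertion follows from (5.1). ∎

## 6. Comparison of operation counts.

Table 1 gives the long-run number of rotations per iteration for almost all data. The figures in parentheses are for $n=16$, the dimension of the test problems in [9].

TABLE 1

| Update | Count in [9] | Optimum |
|---|---|---|
| SCC | $(n-1)^2/n$ (14.06) | $n(n-1)/(n+2)$ (13.33) |
| CSSCC | $2(n-1)^2/n$ (28.13) | $n-1$ (15) |
| Dense rank one | $2n-3$ (29) | $2n-3$ (29) |

Li and Liu also count multiplications. In their accounting, a rotation costs $4n$ multiplications on $Q$, and a rotation in the plane $(i,i+1)$ costs $4(n-i)+O(1)$ on $R$. Their Theorem 3.1 gives $\frac{16}3n^2+O(n)$ per SCC iteration. By our Theorem 3.2, any scheme charged in this way needs at least $4n^2-O(n)$ in the long run, for almost all data.

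The constant $16/3$ can be lowered. Start with the labels in decreasing order, and make $m=\lfloor3n/4\rfloor$ steps with the move-to-end rule. The $j$th step uses $j-1$ rotations and $2j^2+O(n)$ multiplications on $R$. Then restore decreasing order by moving the last label to position $j$, for $j=1,\ldots,m$. The $j$th of these moves uses $n-j$ rotations and $2(n-j)^2+O(n)$ multiplications on $R$. Repeating this cycle gives

$$4n(n-1)+\frac{2}{3m}\big(m^3+n^3-(n-m)^3\big)+O(n)=\frac{21}4n^2+O(n)$$

multiplications per iteration. The best constant therefore lies between $4$ and $21/4$. We have not determined it.

## 7. Concluding remarks.

For generic columns, we have found the optimal long-run rotation counts for the SCC and CSSCC methods, together with updates that attain them. These updates need no knowledge of future column values, although the lower bounds allow it. For other orders of single-column corrections, even full knowledge of the future improves on the move-to-end rule by only $O(\alpha(n))$ rotations per update in the long run. No bound independent of $n$ holds for this saving.

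The lower bounds concern one exact square factorization (1.2), carried from step to step by rotations. They do not cover schemes that store several factorizations, exploit sparsity, or solve the linear systems by other means. When a fixed number of columns is corrected in each iteration, as suggested at the end of [9], Theorem 2.3 and Lemma 2.4 still apply. We leave the exact optimal average for that case open.

## REFERENCES

[1] R. BARTELS AND G. GOLUB, *The simplex method of linear programming using LU decomposition*, Communications of the ACM, 12 (1969), pp. 266–268.

[2] A. BJÖRNER AND F. BRENTI, *Combinatorics of Coxeter Groups*, Springer, New York, 2005.

[3] J. CONWAY AND H. COXETER, *Triangulated polygons and frieze patterns*, Mathematical Gazette, 57 (1973), pp. 87–94 and 175–183.

[4] J. DANIEL, W. GRAGG, L. KAUFMAN, AND G. STEWART, *Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization*, Mathematics of Computation, 30 (1976), pp. 772–795.

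[5] P. GILL, G. GOLUB, W. MURRAY, AND M. SAUNDERS, *Methods for modifying matrix factorizations*, Mathematics of Computation, 28 (1974), pp. 505–535.

[6] D. GRIGOR'EV, *Additive complexity in directed computations*, Theoretical Computer Science, 19 (1982), pp. 39–67.

[7] S. HAMMARLING AND C. LUCAS, *Updating the QR factorization and the least squares problem*, MIMS EPrint 2008.111, University of Manchester, (2008).

[8] S. HART AND M. SHARIR, *Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes*, Combinatorica, 6 (1986), pp. 151–177.

[9] G. LI AND T. LIU, *A column-secant update technique for solving systems of nonlinear equations*, Technical Report CRPC-TR91182, Center for Research on Parallel Computation, Rice University, (1991).

[10] G. NIVASCH, *On the zone of a circle in an arrangement of lines*, Discrete Mathematics, 340 (2017), pp. 1535–1552.

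[11] D. O'LEARY AND S. BULLOCK, *QR factorizations using a restricted set of rotations*, Electronic Transactions on Numerical Analysis, 21 (2005), pp. 20–27.

[12] D. SLEATOR AND R. TARJAN, *Amortized efficiency of list update and paging rules*, Communications of the ACM, 28 (1985), pp. 202–208.

[13] E. TYRTYSHNIKOV, *Matrix Bruhat decompositions with a remark on the QR (GR) algorithm*, Linear Algebra and Its Applications, 250 (1997), pp. 61–68.
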